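# On the conditioning and complexity of edge-preserving image restoration with a fixed periodic blur and Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-preserving image restoration minimizes a quadratic data term plus a convex potential of pixel differences. If the blur annihilates some frequencies and the potential is close to the absolute value, neither term has uniform curvature. We prove that the noise in the data removes this degeneracy, up to logarithmic factors. Fix a finitely supported blur with periodic boundary conditions, a regularization parameter and a positive Gaussian noise level. For every clean image with values in $[0,1]$ and a sufficiently large number $N$ of pixels, with high probability the cost function grows quadratically about its minimizer on a box of radius about $\log N$, with a constant polylogarithmic in $N$. The bound is uniform over a class of potentials containing total variation and its usual smoothings. Consequently, near the solution, a block preconditioner gives the half-quadratic Newton equations a polylogarithmic condition number independent of the smoothing parameter, and deblurring reduces to polylogarithmically many denoising steps. For scalar first-order differences, including anisotropic total variation, the restored image can be computed to high accuracy in $N^{1+o(1)}$ operations. The constants depend on the fixed data and are not explicit. Examples show that the noise cannot be omitted and that the polylogarithmic factor cannot be replaced by a constant.

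**Keywords:** Image restoration; Half-quadratic regularization; Total variation; Newton method; Preconditioner; Smoothed analysis

## 1. Introduction

Recovering a sharp image from a blurred and noisy one is a basic task in imaging. Let $\Omega=(\mathbb Z/n\mathbb Z)^2$ be a periodic grid with $N=n^2$ pixels. A clean image $x^\dagger\in[0,1]^\Omega$ is observed as

$$b=Ax^\dagger+\eta, \tag{1.1}$$

where the entries of $\eta$ are independent $\mathcal N(0,\sigma^2)$ variables. The matrix $A$ is convolution with a real kernel $a$ supported in an $\ell\times\ell$ square, with $\sum_w a(w)=1$. The symbol $\hat a(\theta)=\sum_w a(w)e^{-\mathrm i\theta\cdot w}$ may have zeros, as it does for uniform and motion blurs. We then call the blur *singular*.

The restored image is a minimizer of

$$J(x)=\|Ax-b\|_2^2+\beta\sum_i\phi(|g_ix|),\qquad\beta>0. \tag{1.2}$$

An index $i=(k,y)$ consists of a type $k$, from a finite set, and a pixel $y$. The operator $g_{(k,y)}$ is the translate by $y$ of a fixed linear map from finitely many pixel values onto $\mathbb R^{d_k}$. We write $Gx=(g_ix)_i$ and assume:

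* **(G1)** The symbol of $G$ is nonzero at every frequency $\theta\neq0$.
* **(G2)** For distinct indices $i,i'$ on $\mathbb Z^2$, some finitely supported $x$ has $g_ix=0$ and $g_{i'}x\ne0$.

The main example is that of the *scalar first-order differences* $x(y+e_k)-x(y)$, $k=1,2$. The isotropic discrete gradient and the second-order differences $x(y+e_k)-2x(y)+x(y-e_k)$ also qualify. In all three cases a unit impulse verifies (G2).

The potential belongs to the class $\mathcal P$ of even convex functions $\phi$ that are differentiable on $(0,\infty)$ and satisfy

$$\phi(0)=0,\qquad \phi'\text{ is concave on }(0,\infty),\qquad \tfrac12\le\phi'(1)\le2. \tag{1.3}$$

This class contains the total variation potential $|t|$ and the powers $|t|^\alpha$ with $1<\alpha\le2$. For every smoothing parameter $0<\alpha\le1$, it also contains

$$|t|-\alpha\log(1+|t|/\alpha),\qquad\sqrt{\alpha^2+t^2}-\alpha,\qquad\alpha\log\cosh(t/\alpha),$$

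and the Huber function with derivative $\min\{t/\alpha,1\}$ for $t>0$. Up to normalization, these are the five families listed by Huang and Lu [1].

Suppose for the moment that the $g_i$ are scalar, $\phi\in C^2$, and $\sup\phi''<\mu$. The additive half-quadratic method [2,3] replaces $J$ by

$$\widetilde J(x,v)=\|Ax-b\|_2^2+\beta\sum_i\Big(\frac\mu2(g_ix-v_i)^2+\psi(v_i)\Big),$$

where $\psi(t-\phi'(t)/\mu)=\phi(t)-\phi'(t)^2/(2\mu)$. Minimizing $\widetilde J$ over $v$ gives $J$. Each Newton step for $\widetilde J$ requires a linear solve with

$$\mathcal H(v)=\begin{bmatrix}2A^TA+\beta\mu G^TG&-\beta\mu G^T\\-\beta\mu G&\beta\operatorname{diag}(\mu+\psi''(v_i))\end{bmatrix}. \tag{1.4}$$

Block preconditioners and eigenvalue bounds for such systems are given in [1,4,5]. Product, transform and multigrid preconditioners for related systems appear in [6–8]. In [1], positive definiteness of (1.4) rests on the alternative that $A^TA$ is invertible or $\phi''>0$. For a singular blur and $\alpha\to0$, neither condition holds uniformly.

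The same difficulty affects other methods. Accelerated proximal gradient methods have a sublinear general guarantee [9]. Linear convergence is known under error bounds or nondegeneracy conditions [10,11], but the rates depend on the instance. Interior point methods with nested dissection reach about $N^{3/2}$ operations for linear programs with the separator structure of a grid [12]. Denoising ($A=I$) with scalar first-order differences reduces to network flow [13] and so takes almost-linear time [14], but a blur destroys that structure. We know of no earlier almost-linear high-accuracy bound for total variation deblurring with a general singular blur.

Our main result shows that the noise in (1.1) supplies the missing curvature. Put

$$M=\lfloor\log N\rfloor+1,\qquad\mathcal B=[-M,M]^\Omega,\qquad\lambda=\|a\|_1^2.$$

**Theorem 1.1.** *Fix $a$ and $G$ as above, and $\beta,\sigma,s>0$. There are constants $C,n_0$ with the following property. For each $n\ge n_0$, $x^\dagger\in[0,1]^\Omega$ and $\phi\in\mathcal P$, there is an event of probability at least $1-N^{-s}$ on which $J$ has a unique minimizer $x^*$, $\|x^*\|_\infty\le\log N$, and*

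$$\|x-x^*\|_2^2\le\kappa\,\big(J(x)-J(x^*)\big)\quad\text{for all }x\in\mathcal B,\qquad\kappa=C(\log N)^\gamma. \tag{1.5}$$

*One may always take $\gamma=8\ell$. For uniform motion blur along an axis one may take $\gamma=4$.*

The clean image and the potential may depend on $n$, but not on the noise. No sparsity or smoothness of $x^\dagger$ is assumed. The next two theorems hold under the same assumptions, on the same event, and with the same $\kappa$.

**Theorem 1.2.** *Let the $g_i$ be scalar, $\phi\in\mathcal P\cap C^2$ and $\sup\phi''<\mu$. Let $(x^*,v^*)$ minimize $\widetilde J$, and let $\mathcal M(v)$ be the matrix (1.4) with $A^TA$ replaced by $\lambda I$. Whenever*

$$\max_i|\psi'(v_i)-\psi'(v_i^*)|\le\tfrac18, \tag{1.6}$$

*all eigenvalues of $\mathcal M(v)^{-1}\mathcal H(v)$ lie in $[1/\kappa,1]$. For scalar first-order differences, a solve with $\mathcal M(v)$ reduces in $O(N)$ operations to one sparse symmetric diagonally dominant system.*

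**Theorem 1.3.** *Let $0<\varepsilon<1$. An image $x$ with $\|x-x^*\|_2\le\varepsilon$ and $J(x)-J(x^*)\le\varepsilon^2$ can be computed in either of the following ways.*

*(a) By $O(\kappa\log(N/\varepsilon))$ proximal gradient steps, each of which is a denoising problem over $\mathcal B$.*

*(b) For scalar first-order differences, by a randomized algorithm that succeeds with high probability and uses $N^{1+o(1)}\log^5(2/\varepsilon)$ arithmetic operations, roundings and evaluations of $\phi$. This bound is uniform over $\phi\in\mathcal P$.*

The proof has three steps. We first bound the restored image locally, although a singular blur provides no comparison principle. We then construct a finite pattern of data that forces a chosen difference $g_ix^*$ into the curved part of $\phi$, whatever the surrounding data of moderate size are. Finally, the noise produces such patterns with positive density, and the corresponding differences control all images that the blur nearly annihilates.

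Several ideas have precedents. The viewpoint is that of smoothed analysis [15], applied to the noise already present in the model. Nikolova [16] showed that nonsmooth potentials produce flat zones for open sets of data; we need a local version that is uniform in $N$ and $\phi$. Boundedness of continuum total variation minimizers is studied in [17] under different hypotheses. The last step is related to Lifshitz tails [18] and random sampling of trigonometric polynomials [19]. The cutoff techniques come from elliptic regularity theory, and the passage from quadratic growth to linear convergence is standard [10].

Section 2 collects elementary estimates, and Section 3 contains the deterministic local analysis. Theorems 1.1 and 1.2 are proved in Section 4, and Theorem 1.3 in Section 5. Section 6 gives two examples, and Section 7 concludes.

## 2. Preliminaries

Constants $C$ may depend on $a,G,\beta$, and from Section 4 on also on $\sigma,s$. They never depend on $n$, $\phi$ or $x^\dagger$. Unmarked norms are Euclidean or spectral. The set $B_R(y)$ is the closed ball in the maximum distance, so $|B_R(y)|\le9R^2$ for $R\ge1$. We write

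$$\Phi(\xi)=\phi(|\xi|),\qquad h(t)=\min\{t,t^2\}.$$

By (G1) and $\hat a(0)=1$, there is $C_0$ such that

$$\|z\|^2\le C_0(\|Az\|^2+\|Gz\|^2), \tag{2.1}$$

both on $\Omega$ and on $\ell_2(\mathbb Z^2)$. Hence $J$ has a minimizer. Every minimizer $x$ belongs to an *optimal pair* $(x,p)$, meaning that

$$2A^T(Ax-b)+\beta G^Tp=0,\qquad p_i\in\partial\Phi(g_ix). \tag{2.2}$$

**Lemma 2.1.** *Let $\phi\in\mathcal P$ and $p\in\partial\Phi(\xi)$.*

*(i) We have $p\cdot\xi\ge\frac12h(|\xi|)$, $|p|\le2\max\{1,|\xi|\}$ and $|p|^2\le4+2p\cdot\xi$.*

*(ii) The map $\nabla\Phi$ is $2$-Lipschitz on $\{|\xi|\ge1\}$.*

*(iii) If $|p|\le\frac18$, then $\Phi(\xi+\zeta)-\Phi(\xi)-p\cdot\zeta\ge\frac1{16}h(|\zeta|)$ for all $\zeta$.*

*(iv) If $\phi\in C^2$ and $|\phi'(t)|\le\frac14$, then $\phi''(t)\ge\frac14$.*

**Proof.** On $(0,\infty)$, $\phi'$ is nondecreasing and $\phi'(t)/t$ is nonincreasing. Thus $\frac12\min\{1,t\}\le\phi'(t)\le2\max\{1,t\}$, which gives (i). It also follows that $\phi'$ is $2$-Lipschitz on $[1,\infty)$.

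For unit vectors $u,u'$ we have $|tu-t'u'|^2=(t-t')^2+tt'|u-u'|^2$. So a radial field $f(|\xi|)\xi/|\xi|$ is $c$-Lipschitz on any range of radii where $f$ is $c$-Lipschitz and $0\le f(t)\le ct$. This proves (ii).

If $0<t'<t$ and $\phi'(t)\le\frac14$, then $t<1$, and concavity gives

$$\frac{\phi'(t)-\phi'(t')}{t-t'}\ge\frac{\phi'(1)-\phi'(t)}{1-t}\ge\frac14.$$

This proves (iv). It also shows that $(\partial\phi)^{-1}$ is single-valued and $4$-Lipschitz on $[0,\frac14]$, with value $0$ at $0$. Hence the conjugate $\Phi^*$ has a $4$-Lipschitz gradient on the ball of radius $\frac14$. For $|p|,|w|\le\frac18$,

$$\Phi(\xi+\zeta)\ge(p+w)\cdot(\xi+\zeta)-\Phi^*(p+w)\ge\Phi(\xi)+p\cdot\zeta+w\cdot\zeta-2|w|^2.$$

Taking $w$ in the direction of $\zeta$, with $|w|=\frac18\min\{1,|\zeta|\}$, proves (iii). $\square$

For $0<\delta\le1$, let $\Pi$ be the orthogonal projection onto the grid frequencies with $|\hat a(\theta)|\le\delta$. Let $\rho(\delta)$ be the fraction of such frequencies. The matrix $\Pi$ is real and commutes with convolutions, and its columns have squared norm $\rho(\delta)$. Moreover, $\|(I-\Pi)u\|\le\delta^{-1}\|Au\|$.

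**Lemma 2.2.** *With $\nu=1/(2\ell)$, or with $\nu=1$ for uniform motion blur along an axis,*

$$\rho(\delta)\le C(\delta^\nu+1/n). \tag{2.3}$$

*Furthermore, every image $u$ satisfies*

$$\|u\|^2\le C\big(\delta^{-2}\|Au\|^2+\rho(\delta)\|Gu\|_1^2\big). \tag{2.4}$$

**Proof.** Write $|\hat a(\theta)|=|f(e^{-\mathrm i\theta_1},e^{-\mathrm i\theta_2})|$, where $f(w_1,w_2)$ is a nonzero polynomial of degree less than $\ell$ in each variable. Let $f_0(w_1)$ be its leading coefficient in $w_2$, and let $c_*$ be the leading coefficient of $f_0$.

Let $0<t<1$. If $w_1$ is farther than $t$ from the roots of $f_0$, and $w_2$ is farther than $t$ from the roots of $f(w_1,\cdot)$, then $|f(w_1,w_2)|>|c_*|t^{2\ell}$. A disc of radius $t$ contains at most a fraction $t+1/n$ of the $n$th roots of unity. So the fraction of frequencies with $|\hat a|\le|c_*|t^{2\ell}$ is at most $2\ell(t+1/n)$, which gives (2.3). For uniform axial motion blur, $\hat a$ depends on one variable and has simple zeros, so $\nu=1$ is admissible.

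Finally, (2.1) gives

$$\|\Pi u\|^2\le C_0(\|Au\|^2+\|\Pi Gu\|^2)\le C\big(\|Au\|^2+\rho(\delta)\|Gu\|_1^2\big).$$

Adding the bound for $(I-\Pi)u$ proves (2.4). $\square$

Let $D\ge1$ bound the radii of the stencils of $A$ and $G$. For a cutoff function $0\le\chi\le1$ and an image $z$, put

$$\omega(y)=\max_{y'\in B_D(y)}|\chi(y')-\chi(y)|,\qquad z^\sharp(y)=\max_{y'\in B_D(y)}|z(y')|.$$

A quantity indexed by $i=(k,y)$ is regarded as located at $y$. For $T=A$ or $T=G$, we have pointwise

$$|T(\chi z)-\chi Tz|\le C\omega z^\sharp,\qquad|T(\chi^2z)-\chi^2Tz|\le C\omega(\chi+\omega)z^\sharp. \tag{2.5}$$

## 3. Local properties of the restored image

The data $b$ are deterministic in this section. We begin with a bound on the restored image that does not depend on its size.

**Lemma 3.1.** *For every $K\ge1$ there is $R_0$ with the following property. Suppose that $n,R_1\ge R_0$, $\phi\in\mathcal P$, and*

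$$\sum_{B_R(y)}b^2\le KR^2\qquad\text{for all }R\ge R_1.$$

*Then every minimizer $x$ of $J$ satisfies $|x(y)|\le R_1^2$.*

**Proof.** Let $(x,p)$ be an optimal pair, center all balls at $y$, and set

$$X(R)=\sum_{B_R}x^2,\qquad E(R)=\sum_{B_R}(Ax)^2+\sum_{i\in B_R}p_i\cdot g_ix.$$

We require $R_0\ge2D$. We show that, for $R\ge R_1$, the bound $X(4R)\le(4R)^4$ implies $X(R)\le R^4$.

Take $\chi=1$ on $B_{2R}$ and $\chi=0$ outside $B_{3R}$, with $\omega\le D/R$. Testing (2.2) with $\chi^2x$ and using (2.5) gives

$$2\|\chi Ax\|^2+\beta\sum_i\chi^2p_i\cdot g_ix\le2\sum\chi^2|b||Ax|+C\sum(|Ax|+|b|+|p|)\,\omega(\chi+\omega)x^\sharp.$$

To the terms containing $\chi$, apply Young's inequality and $|p_i|^2\le4+2p_i\cdot g_ix$, and absorb a small multiple of the left side. In the terms containing $\omega^2$, use $|Ax|+|p|\le C(1+x^\sharp)$. We obtain

$$E(2R)\le CKR^2+C\|\omega x^\sharp\|^2\le C\big(KR^2+R^{-2}X(4R)\big)\le CKR^2.$$

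Now take $\chi=1$ on $B_R$ and $\chi=0$ outside $B_{2R}$, again with $\omega\le D/R$, and put $u=\chi x$. By (2.5), the bound $|g_ix|\le1+2p_i\cdot g_ix$, and the Cauchy–Schwarz inequality,

$$\|Au\|^2\le C\big(E(2R)+R^{-2}X(4R)\big)\le CKR^2,$$

$$\|Gu\|_1\le C\big(R^2+E(2R)+X(4R)^{1/2}\big)\le CKR^2.$$

Lemma 2.2 therefore yields

$$X(R)\le C\big(K\delta^{-2}R^{-2}+K^2\delta^\nu+K^2/n\big)R^4.$$

Choose first $\delta$ and then $R_0$, both depending on $K$, so that the right side is at most $R^4$. This proves the implication.

If $R\ge n$, both cutoffs equal $1$ everywhere and $\omega=0$. The terms involving $X(4R)$ are then absent, so $X(R)\le R^4$ holds unconditionally. Descending through the radii $4^jR_1$ gives $X(R_1)\le R_1^4$. $\square$

In particular, uniformly bounded data have uniformly bounded restorations on all large grids. The next lemma is a Liouville-type statement on the infinite grid.

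**Lemma 3.2.** *Let $F$ be a finite set of indices on $\mathbb Z^2$. There are $\varepsilon_F,C_F>0$ with the following property. Suppose that $z$ and $q$ are bounded, $\|r\|\le\varepsilon_F$, and*

$$2A^TAz+\beta G^Tq=\beta G^Tr, \tag{3.1}$$

$$q_i\cdot g_iz\ge0\quad(i\in F),\qquad q_i\cdot g_iz\ge\tfrac12h(|g_iz|)\quad(i\notin F). \tag{3.2}$$

*Then $\|z\|\le C_F\|r\|$. The constants do not depend on the bounds for $z$ and $q$.*

**Proof.** By (2.1), the nonnegative operator $A^TA+\sum_{i\notin F}g_i^Tg_i$ is a finite-rank perturbation of an invertible operator on $\ell_2(\mathbb Z^2)$. It is injective because $\hat a\ne0$ almost everywhere. By the Fredholm alternative it is invertible, so

$$\|u\|^2\le C_F\Big(\|Au\|^2+\sum_{i\notin F}|g_iu|^2\Big),\qquad u\in\ell_2(\mathbb Z^2). \tag{3.3}$$

We first show that $z\in\ell_2$. Let $\chi(y)$ equal $1$ for $|y|\le R$, equal $2-\log|y|/\log R$ for $R\le|y|\le R^2$, and vanish elsewhere. Then $\|\omega\|^2\le C/\log R$ for large $R$. Put $u=\chi z$, and let $C'$ denote constants that may depend on $F$ and on the bounds for $z,q,r$, but not on $R$.

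Test (3.1) with $\chi^2z$. Using (2.5) and $\chi z^\sharp\le u^\sharp+\omega z^\sharp$, we find

$$2\|\chi Az\|^2+\beta\sum_i\chi^2q_i\cdot g_iz\le C\|r\|\|u\|+C'\big(\|\omega\|\|u\|+\|\omega\|^2\big). \tag{3.4}$$

Since $z$ is bounded, $h(|g_iz|)\ge|g_iz|^2/C'$. Thus (2.5) and (3.2)–(3.4) give $\|u\|^2\le C'(\|u\|+1)$ uniformly in $R$. Hence $z\in\ell_2$.

Let $R\to\infty$ in (3.4). The terms with $C'$ vanish, and we get

$$Y:=\|Az\|^2+\sum_{i\notin F}h(|g_iz|)\le C\|r\|\|z\|.$$

Since $t^2\le h(t)+h(t)^2$, inequality (3.3) implies

$$\|z\|^2\le C_F(Y+Y^2)\le CC_F\big(\|r\|\|z\|+\|r\|^2\|z\|^2\big).$$

For small $\varepsilon_F$, the last term can be absorbed into the left side. $\square$

Let $L$ be a positive integer and $n>4L$. A *pattern* is a function $b^\circ$ supported in $B_L(0)$ with $\|b^\circ\|\le L$. Given $K$, we say that $b$ *shows the pattern $b^\circ$ at $y$* if

$$|b(y+w)-b^\circ(w)|\le1/L\qquad\text{for all }w\in B_L(0), \tag{3.5}$$

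$$\sum_{B_R(y)\setminus B_L(y)}b^2\le KR^2\qquad\text{for all }R\ge L. \tag{3.6}$$

A suitable pattern can prescribe any finite piece of the restored image.

**Lemma 3.3.** *Let $x^\circ$ be finitely supported on $\mathbb Z^2$, and let $K\ge1$ and $0<\varepsilon<1$. For all sufficiently large $L$, every $\phi\in\mathcal P$ has a pattern $b^\circ$ with the following property. If $b$ shows $b^\circ$ at $y$, then every optimal pair $(x,p)$ satisfies*

$$|x(y+w)-x^\circ(w)|\le\varepsilon,\qquad|(G^Tp)(y+w)-(G^Tp^\circ)(w)|\le\varepsilon \tag{3.7}$$

*for $w\in B_{1/\varepsilon}(0)$. Here $p_i^\circ=\nabla\Phi(g_ix^\circ)$ if $g_ix^\circ\ne0$, and $p_i^\circ=0$ otherwise.*

**Proof.** Constants in this proof may depend on $x^\circ$. Let $F=\{i:g_ix^\circ\ne0\}$. By Lemma 2.1(i), $\|p^\circ\|_1\le C$ uniformly in $\phi$.

Since $A$ is injective on $\ell_2(\mathbb Z^2)$, the range of $A^T$ is dense. For a small $\varepsilon'>0$, to be fixed below, choose a finitely supported $f$ with $\|A^Tf-\mathbf 1_{\{0\}}\|\le\varepsilon'$. With convolution acting componentwise, define

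$$b^\circ=Ax^\circ+\tfrac\beta2G^T(f*p^\circ),\qquad r=(A^Tf-\mathbf 1_{\{0\}})*p^\circ.$$

Then $\|r\|\le C\varepsilon'$, and

$$2A^Tb^\circ=2A^TAx^\circ+\beta G^T(p^\circ+r). \tag{3.8}$$

The support and norm of $b^\circ$ are bounded independently of $\phi$ and $L$. Thus $b^\circ$ is a pattern for all large $L$.

Suppose that (3.7) fails along a sequence $L\to\infty$, with corresponding grids, potentials, data and optimal pairs. Translate so that $y=0$. For $y'\in B_{L/2}(0)$, the ball $B_R(y')$ lies in $B_L(0)$ if $R\le L/2$, and in $B_{2R}(0)$ otherwise. Hence (3.5) and (3.6) give

$$\sum_{B_R(y')}b^2\le2\|b^\circ\|^2+18+4KR^2,\qquad R\ge1.$$

By Lemma 3.1, $x$ is bounded on $B_{L/2}(0)$ independently of $L$. By Lemma 2.1(i), so is $p$ on $B_{L/2-D}(0)$. Pass to a subsequence along which $x$, $p$ and $p^\circ$ converge pointwise on $\mathbb Z^2$. Then $b^\circ$ and $r$ converge too, and $b-b^\circ\to0$ pointwise.

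Let $z$ and $q$ be the limits of $x-x^\circ$ and $p-p^\circ$. They are bounded, and (2.2) and (3.8) give (3.1). The inequalities (3.2) hold before passing to the limit, by monotonicity of $\partial\Phi$ for $i\in F$ and by Lemma 2.1(i) for $i\notin F$. They therefore hold in the limit.

For small $\varepsilon'$, Lemma 3.2 gives $\|z\|\le C\varepsilon'$, and then (3.1) gives $\|G^Tq\|\le C\varepsilon'$. These constants do not depend on $f$. We may therefore fix $\varepsilon'$ at the outset so that $C\varepsilon'<\varepsilon$. Then (3.7) holds for large $L$ in the subsequence, a contradiction. $\square$

**Corollary 3.4.** *For every $K\ge1$ there is $L$ such that every $\phi\in\mathcal P$ and every type $k$ have a pattern $b_k^\circ$ with the following property. If $b$ shows $b_k^\circ$ at $y$, then every optimal pair satisfies $|p_{(k,y)}|\le\frac18$.*

**Proof.** Take $y=0$ and $i=(k,0)$. Let $\mathcal I$ be the finite set of indices $i'\ne i$ whose stencils meet that of $g_i$. A real vector space is not a finite union of proper subspaces. So (G2) and scaling provide a finitely supported $x^\circ$ with $g_ix^\circ=0$ and $|g_{i'}x^\circ|\ge2$ for all $i'\in\mathcal I$.

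Apply Lemma 3.3 with a small $\varepsilon$. By Lemma 2.1(ii), $|p_{i'}-p_{i'}^\circ|\le C\varepsilon$ for $i'\in\mathcal I$. Since $p_i^\circ=0$, on the stencil of $g_i$ we have

$$g_i^Tp_i=G^T(p-p^\circ)-\sum_{i'\in\mathcal I}g_{i'}^T(p_{i'}-p_{i'}^\circ)=O(\varepsilon).$$

The map $g_i^T$ is injective, so $|p_i|\le C\varepsilon\le\frac18$. Finally, take $L$ large enough for all types. $\square$

## 4. Quadratic growth and spectral bounds

We now use the model (1.1). Throughout, $n$ is sufficiently large and $\Lambda=\lfloor\sqrt{\log N}\rfloor$.

Pointwise, $b^2\le2\lambda+2\eta^2$ and $\mathbb E\,e^{\eta^2/(4\sigma^2)}=\sqrt2$. By Markov's inequality we can fix $K\ge1$ so that

$$\mathbb P\Big(\sum_{B_R(y)}b^2>KR^2\Big)\le e^{-2(s+2)R^2},\qquad R\ge1. \tag{4.1}$$

Let $\mathcal G$ be the event that $\sum_{B_R(y)}b^2\le KR^2$ for all $y$ and all $R\ge\Lambda$. Only integer radii need to be checked, and $\Lambda^2\ge\frac12\log N$. Hence

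$$\mathbb P(\mathcal G)\ge1-2N^{-s-1}. \tag{4.2}$$

For a fixed $L$ and a pattern $b^\circ$, let $\mathcal E(y,b^\circ)$ be the event that (3.5) holds and that the inequality in (3.6) holds for $L\le R\le\Lambda$. This event has three properties.

1. It depends only on the noise in $B_\Lambda(y)$.
2. On $\mathcal G\cap\mathcal E(y,b^\circ)$, the data show $b^\circ$ at $y$.
3. Its probability is at least a constant $\pi_0>0$ depending only on $L,\sigma,a$.

For the third property, (3.5) asks each of $(2L+1)^2$ independent Gaussians to lie in an interval of length $2/L$ whose center has modulus at most $L+\|a\|_1$. The remaining condition is independent of this one, and has probability at least $\frac12$ by (4.1).

Take $L$ and the patterns from Corollary 3.4, and define

$$S=\{(k,y):\mathcal E(y,b_k^\circ)\text{ occurs}\}.$$

We use the matrix Hoeffding inequality [20, Theorem 1.3]. It states that if $X_j$ are independent centered symmetric $N\times N$ matrices, and $X_j^2\preceq U_j$ for fixed matrices $U_j$, then

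$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jX_j\Big)\le-t\Big)\le N\exp\Big(-\frac{t^2}{8\|\sum_jU_j\|}\Big). \tag{4.3}$$

**Lemma 4.1.** *With probability at least $1-4N^{-s-1}$, every image $z$ satisfies*

$$\|z\|^2\le C\Big((\log N)^{4/\nu}\|Az\|^2+\sum_{i\in S}|g_iz|^2\Big). \tag{4.4}$$

**Proof.** Define $\Pi$ using $\delta=c(\log N)^{-2/\nu}$, where $c>0$ is a small constant. Divide each coordinate circle into an even number of intervals with lengths between $2\Lambda$ and $4\Lambda$. Color the resulting cells with four colors, according to the parities of their coordinates. Distinct cells of the same color are more than $2\Lambda$ apart.

For a cell $\Gamma$, let $V_\Gamma$ be the matrix obtained by stacking the $g_i\Pi$ with $i\in\Gamma$, and put

$$X_\Gamma=\sum_{i\in\Gamma}\big(\mathbf 1_{\{i\in S\}}-\mathbb P(i\in S)\big)\Pi g_i^Tg_i\Pi.$$

These matrices are centered, and those of one color are independent. The rows of $\Pi$ have squared norm $\rho(\delta)$, so $\|V_\Gamma\|^2\le C\Lambda^2\rho(\delta)$. Also $X_\Gamma=V_\Gamma^TZ_\Gamma V_\Gamma$, where $Z_\Gamma$ is diagonal with norm at most $1$. Therefore

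$$X_\Gamma^2\preceq C\Lambda^2\rho(\delta)V_\Gamma^TV_\Gamma,\qquad\sum_\Gamma V_\Gamma^TV_\Gamma=\Pi G^TG\Pi.$$

By (2.3), $\Lambda^2\rho(\delta)\le Cc^\nu/\log N$ for large $n$. Apply (4.3) to each color with $t=\pi_0/(8C_0)$. If $c$ is small enough, then with probability at least $1-4N^{-s-1}$,

$$\sum_\Gamma X_\Gamma\succeq-\frac{\pi_0}{2C_0}I.$$

On this event, (2.1) gives, for every $z$,

$$\sum_{i\in S}|g_i\Pi z|^2\ge\pi_0\|G\Pi z\|^2-\frac{\pi_0}{2C_0}\|\Pi z\|^2\ge\frac{\pi_0}{2C_0}\|\Pi z\|^2-\pi_0\|Az\|^2.$$

The left side is at most $2\sum_{i\in S}|g_iz|^2+2\|G\|^2\|(I-\Pi)z\|^2$. The bound $\|(I-\Pi)z\|\le\delta^{-1}\|Az\|$ now proves (4.4). $\square$

**Proof of Theorem 1.1.** Take the intersection of $\mathcal G$ with the event of Lemma 4.1. Its probability is at least $1-N^{-s}$. On it, Lemma 3.1 and Corollary 3.4 show that every optimal pair $(x^*,p)$ satisfies

$$\|x^*\|_\infty\le\Lambda^2\le\log N,\qquad|p_i|\le\tfrac18\quad(i\in S). \tag{4.5}$$

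Let $x\in\mathcal B$ and $z=x-x^*$. By (2.2),

$$J(x)-J(x^*)=\|Az\|^2+\beta\sum_i\big[\Phi(g_ix)-\Phi(g_ix^*)-p_i\cdot g_iz\big].$$

Every bracket is nonnegative. For $i\in S$, Lemma 2.1(iii) and $|g_iz|\le CM$ bound it below by $|g_iz|^2/(CM)$. Hence (4.4) yields

$$\|z\|^2\le C\big((\log N)^{4/\nu}+M\big)\big(J(x)-J(x^*)\big).$$

This is (1.5) with $\gamma=4/\nu$. All minimizers lie in $\mathcal B$ by (4.5), so the minimizer is unique. $\square$

**Proof of Theorem 1.2.** The map $t\mapsto t-\phi'(t)/\mu$ is a $C^1$ diffeomorphism of $\mathbb R$. Write $v_i=t_i-\phi'(t_i)/\mu$. Differentiating the definition of $\psi$ gives

$$\psi'(v_i)=\phi'(t_i),\qquad\mu+\psi''(v_i)=\frac{\mu^2}{\mu-\phi''(t_i)}.$$

At the minimizer, $t_i=g_ix^*$ and $\psi'(v_i^*)=p_i$. Let $W=\operatorname{diag}(\phi''(t_i))$, and let $H_{12},H_{22}$ be the right-hand blocks of (1.4). Block elimination gives

$$\mathcal H=U\begin{bmatrix}\Sigma_H&0\\0&H_{22}\end{bmatrix}U^T,\qquad\mathcal M=U\begin{bmatrix}\Sigma_M&0\\0&H_{22}\end{bmatrix}U^T,\qquad U=\begin{bmatrix}I&H_{12}H_{22}^{-1}\\0&I\end{bmatrix},$$

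where

$$\Sigma_H=2A^TA+\beta G^TWG,\qquad\Sigma_M=2\lambda I+\beta G^TWG.$$

For $i\in S$, (1.6) and (4.5) imply $|\phi'(t_i)|\le\frac14$. Thus $W_{ii}\ge\frac14$ by Lemma 2.1(iv), and (4.4) gives $I\preceq C(\log N)^\gamma\Sigma_H$. Since $A^TA\preceq\lambda I$,

$$\Sigma_H\preceq\Sigma_M\preceq\Sigma_H+2\lambda I\preceq\kappa\Sigma_H,$$

after enlarging the constant in $\kappa$. The eigenvalue bound follows by congruence.

Finally, $H_{22}$ is diagonal and $U^{-1}$ can be applied in $O(N)$ operations. For scalar first-order differences, $\Sigma_M$ is a weighted grid Laplacian plus $2\lambda I$. $\square$

Under (1.6), the preconditioned conjugate gradient method thus reduces the energy-norm error by a factor $\varepsilon$ in $O((\log N)^{\gamma/2}\log(2/\varepsilon))$ iterations, independently of $\mu$ and of the smoothing parameter. In the first-order case, nearly linear time solvers [21] apply to $\Sigma_M$.

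## 5. The iterative methods

We work on the event of Theorem 1.1 and assume $\kappa\ge1$. Both methods start from $x^0=0$. Put $\Delta_j=J(x^j)-J(x^*)$, so that $\Delta_0\le\|b\|^2\le KN$. It suffices to reach $\Delta_j\le\varepsilon^2/\kappa$ with $x^j\in\mathcal B$. Define

$$Q_j(x)=J(x)+\lambda\|x-x^j\|^2-\|A(x-x^j)\|^2.$$

Then $Q_j\ge J$ and $Q_j(x^j)=J(x^j)$. Up to an additive constant, $Q_j$ is the denoising function

$$\lambda\big\|x-x^j+\lambda^{-1}A^T(Ax^j-b)\big\|^2+\beta\sum_i\phi(|g_ix|).$$

**Proof of Theorem 1.3(a).** Let $\vartheta=1/(2\lambda\kappa)\le1$. For any $x^j\in\mathcal B$, convexity and (1.5) give

$$Q_j\big(x^j+\vartheta(x^*-x^j)\big)-J(x^j)\le-\vartheta\Delta_j+\lambda\vartheta^2\kappa\Delta_j=-\frac{\Delta_j}{4\lambda\kappa}. \tag{5.1}$$

Hence $x^{j+1}=\arg\min_{\mathcal B}Q_j$ satisfies $\Delta_{j+1}\le(1-1/(4\lambda\kappa))\Delta_j$. $\square$

For part (b), we replace each denoising step by one linear network problem. Piecewise linear approximation of separable convex problems is classical [22,23]. We give the details because the bound must be uniform in $\phi$.

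We use the following results of Chen et al. [14, Theorem 1.1 and Section 1.1]. On a graph with $m$ arcs and integer data, with capacities and demands bounded by $U_1$ and costs bounded by $U_2$, an exact minimum-cost flow can be computed with high probability in $m^{1+o(1)}\log U_1\log U_2$ time. Shortest paths with possibly negative integer lengths can be computed within the same bound.

**Proof of Theorem 1.3(b).** Let $\tau$ be a power of $2$ with $\varepsilon^2/(2N^2)<\tau\le\varepsilon^2/N^2$. We keep $x^j\in\mathcal B\cap\tau\mathbb Z^\Omega$.

Add a vertex $o$ adjacent to all pixels, and extend an increment $d$ by $d(o)=0$. Write $\nabla_ed$ for its difference along an edge $e$. Then

$$Q_j(x^j+d)-J(x^j)=\sum_ef_e(\nabla_ed),$$

with the following functions and domains.

* For the grid edge $i$, $f_e(t)=\beta\big(\phi(g_ix^j+t)-\phi(g_ix^j)\big)$ on $I_e=[-4M,4M]$.
* For the edge from $o$ to $y$, $f_e(t)=2\big(A^T(Ax^j-b)\big)(y)\,t+\lambda t^2$ on $I_e=[-M-x^j(y),\,M-x^j(y)]$.

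The constraints $\nabla_ed\in I_e$ are equivalent to $x^j+d\in\mathcal B$. Each $f_e$ is convex and vanishes at $0$. It is $CM$-Lipschitz on $I_e$, since $\|b\|_\infty\le\sqrt K\Lambda$ on $\mathcal G$.

Let $\tilde f_e$ be the piecewise linear interpolant of $f_e$ at those points $0,\pm\tau,\pm2\tau,\pm4\tau,\dots$ that lie in $I_e$. Set $\tilde f_e=+\infty$ outside their convex hull. Then $\tilde f_e\ge f_e$, and

$$\tilde f_e(t/2)\le\tfrac12f_e(t)\qquad\text{for }t\in I_e\cap\tau\mathbb Z. \tag{5.2}$$

Indeed, if $t\ne0$, there is a node $t'$ between $t/2$ and $t$, and convexity gives $\tilde f_e(t/2)\le\frac t{2t'}f_e(t')\le\frac12f_e(t)$.

Round the slopes of $\tilde f_e$ down to multiples of $\tau$, keeping the value $0$ at $0$. This preserves convexity and changes finite values by at most $4M\tau$. In units of $\tau$, the rounded functions have integer breakpoints and slopes of size $O(M/\tau)$. There are $m=\Theta(N\log(N/\varepsilon))$ breakpoints in total.

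Minimizing the sum of these functions over $d$ is the linear programming dual of a minimum-cost flow problem [23]. A slope jump $w$ at $t'$ contributes $w(t-t')_+=\max_{0\le u\le w}u(t-t')$, and hence an arc of capacity $w$ and cost $t'$. Linear terms give demands. Endpoints give uncapacitated arcs, which may be capped at the sum of the finite capacities and absolute demands. One shortest-path computation in the residual graph of an optimal flow then gives an optimal $d\in\tau\mathbb Z^\Omega$. We set $x^{j+1}=x^j+d$.

To estimate the progress, let $d^\circ$ be $\vartheta(x^*-x^j)$ rounded toward zero to $\tau\mathbb Z^\Omega$. By optimality of $d$, (5.2), the Lipschitz bound and (5.1),

$$\begin{aligned}\Delta_{j+1}-\Delta_j&\le\sum_e\tilde f_e(\nabla_ed)\le\sum_e\tilde f_e(\nabla_ed^\circ/2)+CNM\tau\\&\le\tfrac12\sum_ef_e(\nabla_ed^\circ)+CNM\tau\le-\frac{\Delta_j}{8\lambda\kappa}+CNM\tau.\end{aligned}$$

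Therefore $\Delta_j\le e^{-j/(8\lambda\kappa)}KN+C\kappa NM\tau$. For large $N$, the last term is at most $\varepsilon^2/(2\kappa)$. So $O(\kappa\log(N/\varepsilon))$ steps suffice.

Each step costs $m^{1+o(1)}\log^2(N/\varepsilon)$ operations, and the total is at most $N^{1+o(1)}\log^5(2/\varepsilon)$. There are fewer than $m$ steps, so all randomized calls succeed with high probability. $\square$

## 6. Two examples

In this section $\phi(t)=|t|$ and $G$ consists of the scalar first-order differences. Let $c(y)=(-1)^{y_1+y_2}$. If $x^*$ is a minimizer and $g_ix^*\ne0$ whenever $g_iz\ne0$, then the regularization term is locally affine along $z$. By optimality,

$$J(x^*+tz)-J(x^*)=t^2\|Az\|^2\qquad\text{for small }|t|. \tag{6.1}$$

**Proposition 6.1.** *Theorem 1.1 is false for $\sigma=0$.*

**Proof.** Take the uniform $3\times3$ blur, $n$ divisible by $6$, $\beta<1/324$, and $x^\dagger=(1+c)/2$. We have $Ac=c/9$ and $G^TGc=8c$. Hence

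$$x^*=\tfrac12+\big(\tfrac12-162\beta\big)c,\qquad p=\tfrac12Gc$$

satisfy (2.2), and all differences of $x^*$ are nonzero. The image $z(y)=\cos(2\pi y_1/3)$ has $Az=0$. By (6.1), the minimizer is not unique. $\square$

**Proposition 6.2.** *Let the blur be singular and $\beta,\sigma>0$. For every fixed $\kappa_0$, the probability that the growth inequality in (1.5) holds with $\kappa_0$ in place of $\kappa$ tends to $0$ as $n\to\infty$, uniformly in $x^\dagger$.*

**Proof.** Let $\hat a(\theta)=0$. The real or the imaginary part $z$ of $e^{\mathrm i\theta\cdot y}\mathbf 1_{B_R(0)}$ satisfies $\|z\|^2\ge R^2$ and $\|Az\|^2\le CR$. Fix an integer $R$ for which $\kappa_0\|Az\|^2<\|z\|^2$.

Apply Lemma 3.3 with $x^\circ=c\,\mathbf 1_{B_{R+1}(0)}$, $\varepsilon=1/(R+2)$ and the constant $K$ from (4.1). There are at least $N/(C\Lambda^2)$ pixels at mutual distance greater than $2\Lambda$. Their events $\mathcal E(y,b^\circ)$ are independent and have probabilities bounded below. Thus, with probability tending to $1$, one of them occurs together with $\mathcal G$.

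For that $y$, every difference of $x^*$ meeting $B_R(y)$ is nonzero, and $x^*$ is interior to $\mathcal B$. Applying (6.1) to the translate of $z$ contradicts the growth inequality with constant $\kappa_0$. $\square$

## 7. Concluding remarks

For a fixed periodic blur and a fixed positive noise level, zeros of the symbol cost only a polylogarithmic factor in the conditioning of edge-preserving restoration, even in the total variation limit. For scalar first-order differences, deblurring then has the same almost-linear complexity exponent as denoising.

The results are asymptotic in $N$. The pattern size comes from a compactness argument, and the probability $\pi_0$ may be extremely small. The theorems therefore give no numerical iteration counts for a particular image, and they do not cover a blur width or noise level that varies with $N$. Theorem 1.2 concerns the region (1.6) and does not bound the number of Newton steps needed to reach it. The optimal exponent $\gamma$ remains open, as do other boundary conditions and three-dimensional images; Lemmas 3.1 and 3.2 both use the dimension two.
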